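\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\phi_{1/\bar\rho}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Zero Order\\ Stochastic Weakly Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kungurtsev and Rinaldi gave a convergence rate for a derivative free proximal method on stochastic weakly convex composite problems. We give a short proof of their theorem, under weaker conditions on the stepsizes. After one lemma on the two point estimate, it consists of three inequalities for the function that the method minimizes at each step. It uses no bound on the gradient bias, no subdifferential calculus and no nonexpansiveness, and it gives the same rate for the Moreau envelope of the unsmoothed objective.
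\end{abstract}

\section{Introduction}

This note concerns the stochastic composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \phi(x):=f(x)+r(x),\qquad f(x)=\E_{\xi\sim P}[F(x;\xi)],
\end{equation}
under the following hypotheses.
\begin{enumerate}
\item The function $f+\frac\rho2\|\cdot\|^2$ is convex, that is, $f$ is $\rho$-weakly convex.
\item Only values of $F$ can be observed. The function $F$ is jointly measurable, integrable in $\xi$, and
\[
\E_\xi|F(x;\xi)-F(y;\xi)|^2\le L_0^2\|x-y\|^2\qquad\text{for all }x,y\in\R^n.
\]
In particular, $f$ is $L_0$-Lipschitz.
\item The function $r:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and $\inf\phi>-\infty$.
\end{enumerate}
This is the setting of Kungurtsev and Rinaldi~\cite{KR}.\footnote{We refer throughout to the preprint of February 2020. Its introduction writes $f+\rho\|\cdot\|^2$, but its analysis rests on the inequality \cite[(2)]{KR}, which is equivalent to hypothesis~1. Its condition on the noise enters through \cite[Lemma~2]{DJWW}, whose Assumption~B$'$ implies hypothesis~2. We use hypothesis~2 only to know that $f$ is Lipschitz and that the gradient estimate has a bounded second moment.} They run a proximal gradient method with the two point estimate of Duchi, Jordan, Wainwright and Wibisono~\cite{DJWW}, which involves two diminishing smoothing radii. Their main result \cite[Theorem~1]{KR} is a descent inequality for the Moreau envelope of $\phi$, together with the rate that follows from it.

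The shortest related analysis that we know is that of Pougkakiotis and Kalogerias~\cite{PK}. They simplify the proof by changing the algorithm to use a single fixed radius, so their theorem does not cover the method of~\cite{KR}. Both papers follow Davis and Drusvyatskiy \cite[Section~3.2]{DD}, in four steps. They use optimality conditions to write the proximal point of the smoothed objective as a proximal point of $r$. They apply nonexpansiveness of the proximal map. They expand a square and bound the cross term by hypomonotonicity. Finally they estimate a polynomial in the stepsize, for which they restrict the parameters further. In~\cite{KR} the bias of the estimate is also carried through this computation.

The proof below takes none of these steps. The new iterate minimizes a strongly convex function $m_t$. We bound the envelope at that iterate in terms of the gap $m_t(y)-\min m_t$, where $y$ is arbitrary, and we bound the two terms of the gap separately. Since $y$ is free, the smoothed problem, which changes with $t$, plays no part until its proximal point is substituted for $y$ at the end. All smoothing errors are additive errors in function values. We also avoid the inequality $f\le f_u$ for the Gaussian smoothing $f_u$. It is used in \cite[(7)]{KR}, but it can fail without convexity: if $f=\cos$, then $f_u=e^{-u^2/2}\cos$.

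The ingredients have precedents. The closest is the model-based analysis of \cite[Section~4]{DD}, from which we take the idea of handling $r$ by strong convexity of the subproblem and Lipschitz continuity. That analysis assumes models with no additive error in the mean, and it passes through a distance recursion at the exact proximal point. Schaipp, Gower and Taylor~\cite{SGT} also single out the optimal value of the subproblem. They compare it with the sampled loss at the current iterate, whereas we compare it with the envelope. The Gaussian smoothing formulas are those of Nesterov and Spokoiny~\cite{NS}. Measuring the error of an oracle in function values goes back at least to~\cite{DGN}, and a similar device appears in \cite[Lemma~3.4]{PK}. Our contribution is to combine these ideas into an envelope inequality with a free comparison point (Lemma~\ref{lem:step}), from which the theorem follows by substitution.

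Section~\ref{s:alg} recalls the method and proves what we need about the estimate. Section~\ref{s:conv} proves the theorem. Section~\ref{s:const}, which the proof does not need, compares our bounds with the earlier ones, and Section~\ref{s:concl} concludes.

\section{Two Point Estimate and Proximal Scheme}\label{s:alg}

For $u\ge0$ let $f_u(x)=\E f(x+uZ)$, where $Z\sim\mathcal N(0,I_n)$. As an average of translates of $f$, the function $f_u$ is $\rho$-weakly convex and $L_0$-Lipschitz. Since $\E\|Z\|\le\sqrt n$, it satisfies
\begin{equation}\label{eq:close}
|f_u(x)-f(x)|\le L_0\sqrt n\,u\qquad\text{for all }x.
\end{equation}
Given radii $u_{1,t}\ge0$ and $u_{2,t}>0$, the two point estimate at the iterate $x_t$ is
\begin{equation}\label{eq:g}
g_t=\frac{F(x_t+u_{1,t}Z_1+u_{2,t}Z_2;\xi)-F(x_t+u_{1,t}Z_1;\xi)}{u_{2,t}}\,Z_2,
\end{equation}
where $\xi\sim P$ and $Z_1,Z_2\sim\mathcal N(0,I_n)$ are independent of each other and of the past. We write $\E_t$ for the expectation over these three samples, and we put
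\[
w_t=\sqrt{u_{1,t}^2+u_{2,t}^2},\qquad \varepsilon_t=L_0\sqrt n\,w_t,\qquad G=n(n+2)L_0^2 .
\]

\begin{lemma}\label{lem:est}
We have $\E_t\|g_t\|^2\le G$ and, for every $y\in\R^n$,
\begin{equation}\label{eq:model}
f(x_t)+\langle\E_tg_t,y-x_t\rangle\le f(y)+\frac\rho2\|y-x_t\|^2+2\varepsilon_t .
\end{equation}
\end{lemma}

\begin{proof}
Averaging first over $\xi$ gives $\E_t\|g_t\|^2\le L_0^2\,\E\|Z_2\|^4=G$.

Next let $h=f_{u_{1,t}}$ and $u=u_{2,t}$. Then
\[
\E_tg_t=\frac1u\,\E\big[h(x_t+uZ_2)Z_2\big]=\nabla h_u(x_t)=\nabla f_{w_t}(x_t).
\]
For the first equality, average over $\xi$ and $Z_1$ and use $\E Z_2=0$. For the second, differentiate $h_u(x)=(2\pi u^2)^{-n/2}\int h(z)e^{-\|z-x\|^2/(2u^2)}dz$ under the integral sign, which is allowed because $h$ grows at most linearly. The third holds because $u_{1,t}Z_1+u_{2,t}Z_2$ has the law of $w_tZ$.

Weak convexity of $f_{w_t}$ therefore gives
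$f_{w_t}(x_t)+\langle\E_tg_t,y-x_t\rangle\le f_{w_t}(y)+\frac\rho2\|y-x_t\|^2$.
By~\eqref{eq:close}, replacing $f_{w_t}$ with $f$ costs at most $\varepsilon_t$ on each side.
\end{proof}

Algorithm~\ref{alg} is the method of~\cite{KR}. As usual, $\prox_{\alpha r}(x)=\argmin_y\{r(y)+\frac1{2\alpha}\|y-x\|^2\}$.

\begin{algorithm}[h]
\caption{The derivative free proximal method of~\cite{KR}}\label{alg}
\textbf{Input:} a point $x_0\in\R^n$, a horizon $T$, and positive stepsizes $\alpha_0,\dots,\alpha_T$.

\textbf{For} $t=0,\dots,T$:

\qquad \textbf{Step 1)} Draw $g_t$ as in \eqref{eq:g}, with radii $u_{1,t}=\alpha_t^2$ and $u_{2,t}=\alpha_t^3$.

\qquad \textbf{Step 2)} Move to $x_{t+1}=\prox_{\alpha_tr}(x_t-\alpha_tg_t)$.

\textbf{Return} $x_{t^*}$, where $t^*$ is drawn independently with $\mathbb P(t^*=t)=\alpha_t/\sum_{i=0}^T\alpha_i$.
\end{algorithm}

\section{Convergence of the Derivative Free Method}\label{s:conv}

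Fix any $\bar\rho>\rho$. Of the conditions that \cite{KR} places on the stepsizes, we keep only
\begin{equation}\label{eq:steps}
0<\alpha_t\le\alpha_0<1/\bar\rho .
\end{equation}
Let $\phi^{u,t}=f_{u_{1,t}}+r$. For $\psi=\phi$ or $\psi=\phi^{u,t}$, the Moreau envelope is
\[
\psi_{1/\bar\rho}(x)=\min_y\Big\{\psi(y)+\frac{\bar\rho}2\|y-x\|^2\Big\}.
\]
We use one standard fact about it \cite[Lemma~2.2]{DD}. If $\psi$ is proper, closed and $\rho$-weakly convex, then the minimum is attained at a unique point $\prox_{\psi/\bar\rho}(x)$, and the envelope is $C^1$ with
\begin{equation}\label{eq:grad}
\nabla\psi_{1/\bar\rho}(x)=\bar\rho\,\big(x-\prox_{\psi/\bar\rho}(x)\big).
\end{equation}
Set
\[
\theta_t=\alpha_t\bar\rho,\qquad B=\frac{(L_0+\sqrt G)^2}{1-\theta_0},\qquad
\Delta_t(y)=\phi(y)+\frac{\bar\rho}2\|y-x_t\|^2-\env(x_t).
\]
Thus $\Delta_t(y)\ge0$ is the amount by which $y$ misses the minimum that defines $\env(x_t)$.

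\begin{lemma}\label{lem:step}
Assume \eqref{eq:steps}. For every $y\in\dom r$, which may depend on $x_t$,
\[
\E_t\env(x_{t+1})\le\env(x_t)-\frac{\theta_t(\bar\rho-\rho)}2\|y-x_t\|^2
+(1+\theta_t)\Delta_t(y)+2\theta_t\varepsilon_t+\frac{B\bar\rho}2\alpha_t^2 .
\]
\end{lemma}

\begin{proof}
The point $x_{t+1}$ minimizes the $(1/\alpha_t)$-strongly convex function
\[
m_t(z)=f(x_t)+\langle g_t,z-x_t\rangle+r(z)+\frac1{2\alpha_t}\|z-x_t\|^2 .
\]
Hence $\|y-x_{t+1}\|^2\le2\alpha_t(m_t(y)-\min m_t)$, and the definition of the envelope gives
\begin{equation}\label{eq:one}
\env(x_{t+1})\le\phi(y)+\theta_t\big(m_t(y)-\min m_t\big).
\end{equation}
The first term of the gap is bounded by \eqref{eq:model}:
\begin{equation}\label{eq:two}
\E_tm_t(y)\le\phi(y)+\frac12\Big(\frac1{\alpha_t}+\rho\Big)\|y-x_t\|^2+2\varepsilon_t .
\end{equation}
For the second term let $K_t=L_0+\|g_t\|$. For every $z$, with $s=\|z-x_t\|$, Lipschitz continuity of $f$ and the Cauchy--Schwarz inequality give
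\begin{equation}\label{eq:three}
m_t(z)\ge\Big(\phi(z)+\frac{\bar\rho}2s^2\Big)+\Big(\frac{1-\theta_t}{2\alpha_t}s^2-K_ts\Big)
\ge\env(x_t)-\frac{\alpha_tK_t^2}{2(1-\theta_t)},
\end{equation}
where the last step minimizes each bracket separately. Insert \eqref{eq:two} and \eqref{eq:three} in \eqref{eq:one}, and use $\E_tK_t^2\le(L_0+\sqrt G)^2\le(1-\theta_t)B$:
\[
\E_t\env(x_{t+1})\le(1+\theta_t)\phi(y)+\frac{\bar\rho+\theta_t\rho}2\|y-x_t\|^2-\theta_t\env(x_t)
+2\theta_t\varepsilon_t+\frac{B\bar\rho}2\alpha_t^2 .
\]
By the definition of $\Delta_t(y)$, this is the claim.
\end{proof}

The following is \cite[Theorem~1]{KR}. There $B$ and $\bar B$ are unspecified constants independent of $t$. Here $B$ is as above and $\bar B=7L_0\sqrt{1+\alpha_0^2}$.

\begin{theorem}\label{th:conv}
Under \eqref{eq:steps}, the iterates of Algorithm~\ref{alg} obey
\begin{equation}\label{eq:descent}
\E\env(x_{t+1})\le\E\env(x_t)+\Big(\bar B\sqrt{n+2}+\frac{B\bar\rho}2\Big)\alpha_t^2
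-\frac{\alpha_t(\bar\rho-\rho)}{2\bar\rho}\,\E\|\nabla\phi^{u,t}_{1/\bar\rho}(x_t)\|^2,
\end{equation}
and its output obeys
\begin{equation}\label{eq:rate}
\begin{split}
\E\|\nabla\phi^{u,t^*}_{1/\bar\rho}(x_{t^*})\|^2
&=\frac{\sum_{t=0}^T\alpha_t\,\E\|\nabla\phi^{u,t}_{1/\bar\rho}(x_t)\|^2}{\sum_{t=0}^T\alpha_t}\\
&\le\frac{2\bar\rho}{\bar\rho-\rho}\cdot
\frac{\phi^{u,0}(x_0)-\inf\phi+\big(\bar B\sqrt{n+2}+\frac{B\bar\rho}2\big)\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
\end{split}
\end{equation}
Both statements also hold with $\nabla\env$ in place of the gradients of the smoothed envelopes.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:step} take $y=\hat x_t:=\prox_{\phi^{u,t}/\bar\rho}(x_t)$. By \eqref{eq:close}, the functions $\phi$ and $\phi^{u,t}$ differ by at most $\varepsilon_t$ on $\dom r$, so $\Delta_t(\hat x_t)\le2\varepsilon_t$. With \eqref{eq:grad} and $\theta_t\le1$, we get
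\begin{equation}\label{eq:cond}
\E_t\env(x_{t+1})\le\env(x_t)-\frac{\alpha_t(\bar\rho-\rho)}{2\bar\rho}\|\nabla\phi^{u,t}_{1/\bar\rho}(x_t)\|^2
+6\varepsilon_t+\frac{B\bar\rho}2\alpha_t^2 .
\end{equation}
Since $\env\ge\inf\phi$, induction on $t$ shows that all terms are integrable. The choice of radii gives $7\varepsilon_t\le\bar B\sqrt n\,\alpha_t^2$, so taking expectations proves \eqref{eq:descent}.

For \eqref{eq:rate}, sum the expectation of \eqref{eq:cond} over $t$, and use
\[
\env(x_{T+1})\ge\inf\phi,\qquad \env(x_0)\le\phi(x_0)\le\phi^{u,0}(x_0)+\varepsilon_0 .
\]
The smoothing errors add up to at most $7\sum_t\varepsilon_t\le\bar B\sqrt n\sum_t\alpha_t^2$. Dividing by $\frac{\bar\rho-\rho}{2\bar\rho}\sum_t\alpha_t$ gives the inequality in \eqref{eq:rate}, and the equality is the definition of $t^*$.

For the last assertion take instead $y=\prox_{\phi/\bar\rho}(x_t)$, for which $\Delta_t(y)=0$.
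\end{proof}

In particular, if $x_0\in\dom r$, then the stepsize $\alpha_t=c/\sqrt{T+1}$ with $0<c<1/\bar\rho$ makes the right side of \eqref{eq:rate} of order $T^{-1/2}$.

\section{Comparison with Earlier Results}\label{s:const}

The proof of the theorem is complete. We now check that its brevity costs no more than absolute factors in the constants.

The standing condition $u_{2,t}\le u_{1,t}/2$ of~\cite{KR} means $\alpha_0\le\frac12$, and then $\bar B<8L_0$. Our $B$ grows as $\alpha_0$ approaches $1/\bar\rho$, but for such long steps a crude estimate caps it.

\begin{proposition}\label{prop:cap}
Theorem~\ref{th:conv} also holds with $B=8(L_0+\sqrt G)^2$.
\end{proposition}

\begin{proof}
It suffices to prove \eqref{eq:cond}. Let $\delta=1-\theta_t$. If $\delta\ge\frac18$, the proof above applies unchanged. Otherwise put $a=\|x_{t+1}-\hat x_t\|$ and $d=\|x_t-\hat x_t\|$. The function $m_t$ is the sum of three functions: $\phi^{u,t}+\frac{\bar\rho}2\|\cdot-x_t\|^2$, which is least at $\hat x_t$; a $K_t$-Lipschitz function; and $\frac\delta{2\alpha_t}\|\cdot-x_t\|^2$, which is convex with gradient of norm $\delta d/\alpha_t$ at $\hat x_t$. Therefore
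\[
\frac{a^2}{2\alpha_t}\le m_t(\hat x_t)-m_t(x_{t+1})\le K_ta+\frac{\delta d}{\alpha_t}\,a,
\]
and so $a^2\le(2\alpha_tK_t+2\delta d)^2\le8\alpha_t^2K_t^2+\delta d^2$. It follows that
\[
\env(x_{t+1})\le\phi(\hat x_t)+\frac{\bar\rho}2a^2
\le\env(x_t)+2\varepsilon_t-\frac{\theta_t\bar\rho}2d^2+4\bar\rho\alpha_t^2K_t^2 .
\]
Applying $\E_t$ and \eqref{eq:grad} gives \eqref{eq:cond}. The same argument works with $\phi$ in place of $\phi^{u,t}$.
\end{proof}

The value of $B$ produced by the proof in~\cite{KR} is at least $4L_0^2+\bar\sigma+E^2$. Here $\bar\sigma$ bounds $\E_t\|g_t-\nabla f_{u_{1,t}}(x_t)\|^2$, and $E$ is a bias constant for which \cite[Lemma~2]{DJWW} gives the order $L_0n^{3/2}$. In our proof $G$ may be any bound on $\E_t\|g_t\|^2$. With $\sqrt G=L_0+\sqrt{\bar\sigma}$, Proposition~\ref{prop:cap} gives $B\le16(4L_0^2+\bar\sigma)$, with no term $E^2$.

Lemmas~\ref{lem:est} and~\ref{lem:step} hold for all radii, so they also cover the method of~\cite{PK}, where $u_{1,t}=0$ and $u_{2,t}=\mu$. Taking $y=\prox_{\phi/\bar\rho}(x_t)$ and summing gives, for that method,
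\[
\E\|\nabla\env(x_{t^*})\|^2\le\frac{2\bar\rho}{\bar\rho-\rho}
\left(\frac{\env(x_0)-\inf\phi+\frac{B\bar\rho}2\sum_t\alpha_t^2}{\sum_t\alpha_t}+2\bar\rho L_0\sqrt n\,\mu\right).
\]
The bound in \cite[Theorem~3.3]{PK} has the smaller leading factor $\bar\rho/(\bar\rho-\rho)$, but it requires $\bar\rho\le2\rho$ and concerns the envelope of the smoothed objective. The passage to $\nabla\env$ in \cite[Theorem~3.5]{PK} takes a separate argument and an additional hypothesis on the output.

\section{Conclusion}\label{s:concl}

The theorem of Kungurtsev and Rinaldi follows from the approximate subgradient inequality \eqref{eq:model} and the three bounds \eqref{eq:one}--\eqref{eq:three} on the subproblem. Neither the second smoothing radius nor the variation of the radii needs any analysis of its own, since both enter only through the number $\varepsilon_t$.

\end{document}
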